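# Steepest descent with many time windows for unregularized heat control: one iteration on generic domains, a linear rate under Schrödinger observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riahi's enhanced steepest descent gives each of $N$ time windows its own step-length. We study its effect on the unregularized terminal control of the heat equation, in exact arithmetic. With one window and a control confined to a subregion, every gradient or Krylov iteration needs $\exp(c/\varepsilon)$ steps to reach accuracy $\varepsilon$ on the unit ball of $H^1_0$.

We prove two results for many windows. First, suppose that no two members of an eigenbasis are orthogonal on the control region, as is the case for almost every ball. Then the residual after a single iteration tends to zero as $N\to\infty$, for every target, if and only if the spectrum is simple. Under a weak Diophantine condition, polynomially many windows in $1/\varepsilon$ suffice for each target in $H^1_0$.

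Second, let a distributed control act on a Lipschitz region from which the Schrödinger equation is observable, such as any Lipschitz subregion of a square or cube. Then an explicit random sequence of step-lengths, depending only on $N$ and the horizon, reaches expected accuracy $\varepsilon$ on the unit ball of $H^1_0$ with $O(\log(1/\varepsilon))$ heat solves and polynomially many windows. The step-lengths take both signs and may be exponentially large.

## 1. Introduction

The speed of a gradient method is governed by the spectrum of the Hessian, and terminal control of the heat equation is a severe case. Reaching a target within $\varepsilon$ may cost a control of size $\exp(c/\varepsilon)$ [11], and conjugate gradients slow down accordingly [6, 19]. The usual remedy is to add a Tikhonov term and then to precondition or decompose the optimality system; see [3] for robust preconditioners and [7, 12, 17] for decompositions in time. Another remedy is to solve a wave control problem and transmute its solution [18, 19].

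Riahi [24] proposed a simpler device. He cuts the gradient into $N$ time windows and optimizes one step-length per window, in the spirit of multi-direction methods such as [5]. His experiments show large gains when the Tikhonov parameter $\alpha$ is very small. His convergence bound, however, is never better than that of ordinary steepest descent, and it is void at $\alpha=0$.

We ask how much ill-conditioning such scalar step-lengths can remove. For distributed control from a subregion, $\alpha=0$ and targets in $H^1_0$, we obtain the following counts for accuracy $\varepsilon$.

| Windows | Step-lengths | Assumption | Iterations |
|---|---|---|---|
| one | any, or any Krylov method | the control region misses a ball | at least $e^{c/\varepsilon}$ in the worst case (Theorem 4.1) |
| $\varepsilon^{-C}$ | prescribed, independent of geometry and target | Lipschitz sets, Schrödinger observability | $O(\log(1/\varepsilon))$, for the expected error (Theorem 4.6) |
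| sufficiently many | Riahi's line-search | simple spectrum, nonzero couplings | one (Theorem 4.4) |

Theorem 4.4 also covers Dirichlet boundary control, and every distributed control region in a generic domain. It needs only polynomially many windows on almost every box with almost every box-shaped control region. Its conclusion fails on the square used in [24], where Theorem 4.6 applies instead. To our knowledge, no linear rate was previously known for a gradient iteration on the unregularized problem with localized control.

The key observation is that a vector of step-lengths can imitate a Dirac mass at an imaginary time. Two such steps of opposite sign produce, on average, the Gramian of the Schrödinger equation, which may be coercive although that of the heat equation is compact.

Several ingredients have precedents. Passing between heat and conservative equations through a time kernel is the idea of transmutation [18]. Linearly convergent back-and-forth iterations are known for reversible systems [23]. Opposite steps are used for indefinite and saddle-point problems [4, 25], and our averaging resembles the analysis of the randomized Kaczmarz method [26]. The role of simple spectrum for scalar controls goes back to [9], and our interpolation is a form of the moment method [10]. The lower bound follows the polynomial approach of [20].

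Section 2 presents the iteration in an abstract framework. Section 3 introduces the two control problems and the new step-lengths. Section 4 contains the convergence analysis, and Section 5 checks the assumptions on test geometries. We conclude in Section 6. A polynomial approximation lemma is proved in the Appendix.

Throughout, $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain and $T>0$ is the horizon. The variable $t$ denotes the *time remaining* before $T$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the control system and $T$.

## 2. Steepest descent iterations with time windows

Let $\Lambda$ be a positive self-adjoint operator on a real Hilbert space $\mathcal H$, with orthonormal eigenbasis $(\varphi_j)$ and nondecreasing eigenvalues $(\lambda_j)$. Let $B^*$ map $D(\Lambda)$ into a Hilbert space $U$. We assume that
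$$
cj^{2/d}\le\lambda_j\le Cj^{2/d},\qquad B^*\Lambda^{-1}\ \text{is bounded}.\tag{2.1}
$$
We write $P_n$ for the orthogonal projector onto $\operatorname{span}(\varphi_1,\dots,\varphi_n)$, and $e^{-t\Lambda}B$ for the adjoint of $B^*e^{-t\Lambda}$. Set
$$
c_{jk}=\langle B^*\varphi_j,B^*\varphi_k\rangle,\qquad G(t)=e^{-t\Lambda}BB^*e^{-t\Lambda}.
$$

With $r^0=y^{target}-e^{-T\Lambda}y_0$, the cost functional is
$$
J(v)=\tfrac12\|r^0-Lv\|^2+\tfrac\alpha2\|v\|^2,\qquad Lv=\int_0^Te^{-t\Lambda}Bv(t)\,dt .
$$
Except in Corollary 4.5 we take $\alpha=0$. Then $\nabla J(v)(t)=-B^*e^{-t\Lambda}r$, where $r=r^0-Lv$ is the residual.

Put $h=T/N$ and $I_n=(nh,(n+1)h)$ for $0\le n<N$. Let $\pi_n$ be multiplication by the indicator of $I_n$. A step with $\Theta=(\theta_n)\in\mathbb R^N$ is
$$
v^+=v-\sum_n\theta_n\pi_n\nabla J(v),\qquad r^+=r-G_\Theta r,\qquad G_\Theta=\sum_n\theta_n\int_{I_n}G(t)\,dt.\tag{2.2}
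$$
When $B^*$ is unbounded we impose $\theta_0=0$, so that every term is defined.

> **Algorithm 1** (enhanced steepest descent [24]). Start from $v^0=0$. At iteration $k$:
> 1. Compute $\nabla J(v^k)$.
> 2. Compute the states $L\pi_n\nabla J(v^k)$ in parallel.
> 3. Find $\Theta$ minimizing $\|r^k-G_\Theta r^k\|$ and apply (2.2).

As in the Newton formula of [24], the minimization puts no constraint on signs.

**Proposition 2.1.** *The matrix of $G_\Theta$ in the eigenbasis is $F_\Theta(\lambda_j+\lambda_k)\,c_{jk}$, where*
$$
F_\Theta(x)=\frac{1-w}{x}\sum_{n=0}^{N-1}\theta_nw^n,\qquad w=e^{-hx}.\tag{2.3}
$$
*Any matrix whose entries are bounded by $\eta\, e^{-h(\lambda_j+\lambda_k)}|c_{jk}|$ has operator norm at most $\eta Q$, where*
$$
Q=1+\sum_jc_{jj}e^{-2h\lambda_j}\le CN^{2+d/2}.
$$

*Proof.* The matrix of $G(t)$ is $e^{-t(\lambda_j+\lambda_k)}c_{jk}$, and integration gives (2.3). Since $c_{jk}^2\le c_{jj}c_{kk}$, the second matrix has Hilbert–Schmidt norm at most $\eta Q$. The bound on $Q$ follows from (2.1), which gives $c_{jj}\le C\lambda_j^2$. ∎

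## 3. Application to the control of the heat equation

We take $\mathcal H=L^2(\Omega)$ and $\Lambda=-\Delta$ with Dirichlet conditions. A constant diffusion coefficient can be absorbed by rescaling time. Note that $\|\Lambda^{1/2}r\|=\|\nabla r\|$ on $H^1_0(\Omega)$, and that $r^0\in H_0^1(\Omega)$ whenever $y^{target}\in H^1_0(\Omega)$.

### 3.1. Distributed control

The control is a source supported in a nonempty open set $\Omega_c\subset\Omega$. Then $B^*$ is restriction to $\Omega_c$, and $BB^*=\chi$ is multiplication by its indicator. Thus $c_{jk}=\int_{\Omega_c}\varphi_j\varphi_k$.

We say that *the Schrödinger equation is observable* if there are $S,\gamma_0>0$ such that
$$
\int_{-S}^S\|\chi e^{i\xi\Lambda}u\|^2\,d\xi\ge\gamma_0\|u\|^2\qquad\text{for all }u\in L^2(\Omega;\mathbb C).\tag{O}
$$

### 3.2. Dirichlet boundary control

The control is the boundary value on $\Gamma\subset\partial\Omega$, and $\Omega$ is convex or $C^2$. Then $B^*u=-\partial_\nu u|_\Gamma$, and (2.1) follows from $H^2$ regularity. Here $c_{jk}=\int_\Gamma\partial_\nu\varphi_j\,\partial_\nu\varphi_k$.

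### 3.3. A time-domain decomposition with prescribed step-lengths

Let $T_m$ be the Chebyshev polynomials. For $\operatorname{Re}\zeta\ge2$, the truncated Chebyshev series of $w^\zeta$ on $[0,1]$ is
$$
p_\zeta(w)=q_0+2\sum_{m=1}^{N-2}q_mT_m(2w-1),\qquad q_m=\frac1\pi\int_0^\pi\cos^{2\zeta}(\vartheta/2)\cos m\vartheta\,d\vartheta.\tag{3.1}
$$

> **Algorithm 2** (prescribed step-lengths, $N\ge4$). Start from $v^0=0$ and repeat:
> 1. Draw independently a uniform $\phi\in(0,2\pi)$ and a standard Cauchy variable $X$.
> 2. If $|X|>N^{1/8}$, set $\Theta=0$. Otherwise put $\zeta=\sqrt N+iNX$ and define $\Theta$ by
> $$\sum_n\theta_nw^n=h^{-1}\operatorname{Re}\big(e^{i\phi}\,w\,p_\zeta(w)\big),\qquad w\in\mathbb R .$$
> 3. Apply (2.2) with $\Theta$, and then again with $-\Theta$.

Each application of (2.2) costs one adjoint and one forward heat solve. No eigenfunction is computed and no Schrödinger equation is solved.

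## 4. Convergence analysis

### 4.1. The undecomposed iteration

Let $G=\int_0^TG(t)\,dt$. With one window, the residual after $k$ steps is $p(G)r^0$ for a real polynomial with $\deg p\le k$ and $p(0)=1$. The same holds for conjugate gradients and all other Krylov methods started from zero.

**Theorem 4.1.** *Consider distributed control with $\Omega\setminus\overline{\Omega_c}\ne\emptyset$. For every $k\ge2$ there is $r\in H^1_0(\Omega)$ with $\|\nabla r\|\le1$ such that*
$$
\|p(G)r\|\ge c/\log k\qquad\text{whenever }\deg p\le k,\ p(0)=1 .
$$

*Proof.* It suffices to treat large $k$.

*Step 1: approximate eigenvectors.* Let $f=\psi(x)e^{i\sqrt\lambda x_1}$ with $\psi\in C_c^\infty(\Omega_c)$ and $\lambda$ large. Then $(\Lambda-\lambda)f=\sqrt\lambda f_1$, where $f_1$ has the same form and its amplitude is bounded in every $C^m$ uniformly in $\lambda$. Applying
$$
\Lambda^{-1}f=\lambda^{-1}f-\lambda^{-1/2}\Lambda^{-1}f_1
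$$
twice gives $\|\Lambda^{-1}f\|\le C/\lambda$. By interpolation, $\|\Lambda^{-3/4}f\|\le C\lambda^{-3/4}$, and likewise for $f_1$.

Fix a real $\psi\neq0$ and let $u$ be the normalized real part of $f$. Since $\|G\Lambda^{3/4}\|\le\int_0^Tt^{-3/4}dt$, we have $\|G(\Lambda-\lambda)u\|\le C\lambda^{-1/4}$. Also $\|G(T)u\|\le C/\lambda$. Integrating $G'(t)=-\Lambda G(t)-G(t)\Lambda$ and using $\chi u=u$ gives
$$
(\Lambda+\lambda)Gu=u-G(T)u-G(\Lambda-\lambda)u=u+O(\lambda^{-1/4}).
$$
Moreover $(\Lambda+\lambda)u/(2\lambda)=u+O(\lambda^{-1/2})$. Subtract, apply $(\Lambda+\lambda)^{-1}$, and put $\mu=1/(2\lambda)$. For every small $\mu>0$ we obtain a unit vector with
$$
\|(G-\mu)u\|\le C\mu^{5/4},\qquad\|\nabla u\|\le C\mu^{-1/2}.\tag{4.1}
$$

*Step 2: an almost invisible vector.* Take a ball in $\Omega$ at distance $\delta>0$ from $\Omega_c$. The span of its first $m$ Dirichlet eigenfunctions contains a unit vector $u_0$ orthogonal to $\varphi_1,\dots,\varphi_{m-1}$. It satisfies $\|\nabla u_0\|\le C\sqrt{\lambda_m}$. The Davies–Gaffney estimate $\|1_Ee^{-t\Lambda}1_F\|\le e^{-\operatorname{dist}(E,F)^2/4t}$ [8] gives
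$$
\|\chi e^{-t\Lambda}u_0\|\le\min\big(e^{-t\lambda_m},e^{-\delta^2/4t}\big)\le e^{-\delta\sqrt{\lambda_m}/2}.\tag{4.2}
$$

*Step 3: the target.* Put $M=8k^2$, $b=M^{-12}$ and $a=M^{-7}$. By (4.2) we can choose $u_0$ with $\|Gu_0\|\le b^3$ and $\|\nabla u_0\|\le C\log k$. For $1\le i\le M$, let $u_i$ satisfy (4.1) with $\mu=ib$. Set
$$
r=\frac{u_0}{\log k}+a\sum_{i=1}^Mu_i,\qquad\text{so that }\|\nabla r\|\le C .
$$
Let $E_0$ and $E_i$ be the spectral projectors of $G$ for the disjoint intervals $[0,ab/2]$ and $(ib-b/2,\,ib+b/2)$. Then $\|(I-E_0)u_0\|\le2b$, and $\|(I-E_i)u_i\|\le CM^{-7/4}$ for $i\geq1$. For large $k$ it follows that
$$
\|E_0r\|\ge\frac1{2\log k},\qquad\|E_ir\|\ge a(1-CM^{-3/4})-2b\ge\frac a2 .
$$

We may assume $\|p(G)r\|\le1$. Then the closure of each of the last $M$ intervals contains a point where $|p|\le2/a$. Every point of $[0,(M+1)b]$ lies within $2b$ of one of these points.

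Let $\|p\|_\infty$ be the maximum on $[0,(M+1)b]$. Markov's inequality gives $|p'|\le\|p\|_\infty/(4b)$ there. Hence $\|p\|_\infty\le2/a+\|p\|_\infty/2$, and so $|p'|\le1/(ab)$. Thus $p\ge1/2$ on $[0,ab/2]$, and $\|p(G)r\|\ge1/(4\log k)$. Dividing $r$ by a constant finishes the proof. ∎

**Remark 4.1.** Testing $r-Lv$ against $u_0$, with $r=u_0/\|\nabla u_0\|$, recovers from (4.2) the known fact that accuracy $\varepsilon$ can require $\|v\|\ge e^{c/\varepsilon}$ [11]. Any short run of (2.2) must therefore use exponentially large step-lengths on such targets.

**Remark 4.2.** Theorem 4.1 concerns only the undecomposed iteration. If the equation is null controllable in time $T/2$, two windows already give an algebraic rate.

Indeed, the eigenvalues of $\int_{T/2}^TG(t)dt$ satisfy $\mu_j\le Te^{-T\lambda_j}$. The steps $1/\mu_1,\dots,1/\mu_k$ on this window alone give $\|r^k\|\le\|Er^0\|$, where $E$ is the spectral projector for $[0,\mu_{k+1}]$. The part of $r^0$ with eigenvalues of $\Lambda$ below $\lambda_{k+1}/4$ is reachable from this window at cost $Ce^{T\lambda_{k+1}/4}\|r^0\|$. Its image under $E$ is therefore at most $Ce^{-T\lambda_{k+1}/4}\|r^0\|$, and $\|r^k\|\le Ck^{-1/d}\|\nabla r^0\|$.

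### 4.2. Convergence of Algorithm 1 in one iteration

We work in the framework of Section 2, so both types of control are included. We first construct step-lengths that select one sum of eigenvalues.

**Proposition 4.2.** *Let $n\ge1$, $Z=4n\lambda_n$ and $N\ge Cn^{d+2}$. There is $\beta=\beta(n,N)\ge c\sqrt N$ with the following property. Let $0<s\le2\lambda_n$ and $0<\varrho\le1$. Let $\Sigma$ be a set of sums $\lambda_j+\lambda_k\le Z$, all at distance at least $\varrho$ from $s$. Then some $\Theta$ with $\theta_0=0$ satisfies*
$$
F_\Theta=0\text{ on }\Sigma,\qquad|F_\Theta(s)|\ge e^{-\beta/(2n)}(\varrho/N)^{Cn^{d+2}},
$$
$$
|F_\Theta(x)|\le e^{-hx}\quad(x>0),\qquad|F_\Theta(x)|\le2e^{-\beta}e^{-hx}\quad(x\ge Z).
$$

*Proof.* By (2.1), $Z\le Cn^3$ and $\#\Sigma\le CZ^d\le Cn^{d+2}$. The assumption on $N$ therefore ensures $h\le1$, $hZ\le1$ and $\#\Sigma\le N/2-2$.

The function $g(y)=\operatorname{arccosh}e^{y/2}$ is increasing and concave, with $g(0)=0$ and $g(y)\ge\sqrt y$. Put $M=\lfloor N/2\rfloor$ and $\beta=2Mg(hZ)\ge c\sqrt N$. Define
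$$
D(w)=\frac{T_M(2e^{hZ}w-1)}{\cosh\beta}.
$$
For $x\ge Z$ we have $|D(e^{-hx})|\le1/\cosh\beta$. For $0\le x\le Z$,
$$
D(e^{-hx})=\frac{\cosh\big(2Mg(h(Z-x))\big)}{\cosh\beta}\le1 .
$$
Since $s/Z\le1/(2n)$, concavity gives $D(e^{-hs})\ge e^{-\beta/(2n)}$.

Define $\Theta$ by
$$
\sum_m\theta_mw^m=h^{-1}\,w\,D(w)\prod_{x\in\Sigma}(w-e^{-hx}).
$$
This polynomial has degree at most $N-1$. Each factor of the product has modulus at most $1$ on $[0,1]$, and at least $h\varrho/e$ at $w=e^{-hs}$. Finally $e^{-hs}\ge 1/e$, and $(1-e^{-hx})/(hx)$ lies in $(0,1]$ and exceeds $1/2$ at $x=s$. All the claims follow from (2.3). ∎

**Proposition 4.3.** *Assume that the spectrum is simple. Let $r=\sum r_k\varphi_k$ be a unit vector, let $l$ be its first index with $r_l\ne0$, and suppose $c_{jl}\ne0$ for all $j$. For $n\ge l$ put*
$$
\varrho_n=\min_{j\le n}\ \min\{1,\ \lambda_{j+1}-\lambda_j,\ |c_{jl}r_l|\}.
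$$
*If $N\ge Cn^{d+2}$, then for each $y\in P_n\mathcal H$ there is $\Theta$ with $\theta_0=0$ and*
$$
\|y-G_\Theta r\|\le\exp\big(-c\sqrt N+Cn^{d+3}\log(N/\varrho_n)\big)\,\|y\|.\tag{4.3}
$$

*Proof.* Assume $\|y\|=1$. For $a\le n$, apply Proposition 4.2 with $s=\lambda_a+\lambda_l$, $\varrho=\varrho_n$ and
$$
\Sigma=\{\lambda_j+\lambda_k\le Z:\ j\ge a,\ k\ge l,\ (j,k)\ne(a,l)\}.
$$
Every element of $\Sigma$ is at least $s+\varrho_n$, as required. Call the resulting vector $\Theta_a$.

In the components $j\ge a$ of $G_{\Theta_a}r$, only the pair $(a,l)$ and pairs with sum greater than $Z$ contribute. Proposition 2.1 gives
$$
G_{\Theta_a}r=u_a+e_a,\qquad u_a\in P_a\mathcal H,\qquad\|u_a\|\le Q,\qquad\|e_a\|\le2Qe^{-\beta},
$$
and
$$
|\langle u_a,\varphi_a\rangle|=|F_{\Theta_a}(s)c_{al}r_l|\ge\delta:=\varrho_n\,e^{-\beta/(2n)}(\varrho_n/N)^{Cn^{d+2}}.
$$

The system $\sum_{a\le n}b_au_a=y$ is thus triangular and invertible. Put $S_a=1+Q\sum_{a'\ge a}|b_{a'}|$. Back substitution gives $|b_a|\le S_{a+1}/\delta$, so $S_1\le(2Q/\delta)^n$. For $\Theta=\sum b_a\Theta_a$ we obtain
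$$
\|y-G_\Theta r\|\le\sum_a|b_a|\,\|e_a\|\le2e^{-\beta}(2Q/\delta)^n .
$$
The factor $\delta^{-n}$ uses up only $e^{\beta/2}$ of the gain $e^{-\beta}$. Since $\beta\ge c\sqrt N$ and $Q\le CN^{2+d/2}$, this proves (4.3). ∎

**Theorem 4.4.** *Let $r^1$ be the residual after one iteration of Algorithm 1 with $N$ windows.*

**(a)** *Suppose $c_{jk}\ne0$ for all $j,k$. Then $\|r^1\|\to0$ as $N\to\infty$ for every $r^0\in\mathcal H$ if and only if the spectrum is simple.*

**(b)** *Suppose that, for some $p>0$ and positive constants $c_0,c_1,\dots$,*
$$
\lambda_{j+1}-\lambda_j\ge c_0e^{-j^p},\qquad|c_{jk}|\ge c_ke^{-j^p}\qquad(j,k\ge1).\tag{D}
$$
*Put $\kappa=1/(3(d+3+p))$ and $n=\lfloor N^\kappa\rfloor$. For each $r^0$ and all $N\ge N_0(r^0)$,*
$$
\|r^1\|\le\|(I-P_n)r^0\|+e^{-c\sqrt N}\|r^0\|.
$$
*In particular, $\|r^1\|=O(N^{-\kappa/d})$ if $r^0\in D(\Lambda^{1/2})$.*

**(c)** *Suppose instead that $c_{jj}>0$ for all $j$, and that $\lambda_j+\lambda_k=2\lambda_i$ only when $i=j=k$. Then there are vectors $\Theta^N$, independent of the target, such that $G_{\Theta^N}\to I$ strongly. Hence $\|r^1\|\to0$ for every $r^0$.*

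*Proof.* Normalize $\|r^0\|=1$. If the spectrum is simple and all couplings are nonzero, apply Proposition 4.3 with $y=P_nr^0$. Since Algorithm 1 minimizes over $\Theta$, $\|r^1\|$ is at most $\|(I-P_n)r^0\|$ plus the right side of (4.3). Letting $N\to\infty$ and then $n\to\infty$ proves sufficiency in (a).

Under (D), $\log(1/\varrho_n)\le n^p+C(r^0)$. With $n=\lfloor N^\kappa\rfloor$, the positive term in the exponent of (4.3) is $o(\sqrt N)$. This proves (b).

For necessity in (a), let $\lambda_j=\lambda_k$ with $j\ne k$. Take $r^0=\varphi_j$ and $q=c_{jk}\varphi_j-c_{jj}\varphi_k$. Then $\langle G(t)r^0,q\rangle=0$ for all $t$. Therefore, for every $N$,
$$
\|r^1\|\ge\frac{|\langle r^0,q\rangle|}{\|q\|}=\frac{|c_{jk}|}{(c_{jk}^2+c_{jj}^2)^{1/2}}>0.\tag{4.4}
$$

For (c), fix $n$. For $a\le n$, apply Proposition 4.2 with $s=2\lambda_a$, taking for $\Sigma$ all the other sums up to $Z$. Then $G_{\Theta_a}$ is within $2Qe^{-\beta}$ of $F_{\Theta_a}(2\lambda_a)\,c_{aa}\,\varphi_a\otimes\varphi_a$. Dividing by these scalars and summing gives a vector $\Theta$ with
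$$
\|G_\Theta-P_n\|\le C_nN^{C_n}e^{-\beta/2}\longrightarrow0\qquad(N\to\infty).
$$
It remains to let $n$ grow sufficiently slowly with $N$. ∎

For the regularized problem, a second round of solves suffices. The search space below is an enlarged Krylov space in the sense of [13].

**Corollary 4.5.** *Consider distributed control under (D), with $0<\alpha\le1$ and optimal control $v^\star$. Put $A=\alpha I+L^*L$ and $g=\nabla J(0)$. Let $v$ minimize $J$ over $\operatorname{span}\{\pi_mg,\ A\pi_mg:0\le m<N\}$. For $N\ge N_0(r^0)$,*
$$
\|A^{1/2}(v-v^\star)\|\le C\alpha^{-1}N^{-\kappa/d}\|r^0\| .
$$

*Proof.* We have $v^\star=L^*z$, where $z=(\alpha I+G)^{-1}r^0$ and $\|z\|\le\|r^0\|/\alpha$. The search space contains
$$
L^*G_\Theta r^0=-(A-\alpha I)\sum_m\theta_m\pi_mg .
$$
Apply Proposition 4.3 with $y=P_nz$ and $n=\lfloor N^\kappa\rfloor$, and use $\|L^*(I-P_n)\|\le\lambda_{n+1}^{-1/2}$. ∎

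### 4.3. Linear convergence of Algorithm 2

The next result allows eigenvalues of any multiplicity.

**Theorem 4.6.** *Consider distributed control. Assume that $\Omega$ and $\Omega_c$ are Lipschitz and that (O) holds. There are $c,C,N_0>0$ such that, for $N\ge N_0$ and all $k\ge0$, Algorithm 2 satisfies*
$$
\mathbb E\ \sup_{r^0\in H_0^1,\ \|\nabla r^0\|\le1}\|r^{2k}\|\ \le\ C\big(e^{-ck}+N^{-c}\big).\tag{4.5}
$$
*For every realization, $\|r^{2k}\|$ is nonincreasing in $k$, and $\|v^{2k}\|\le CkN6^N\|r^0\|$.*

*Proof.* *Step 1: the operator realized by one step.* For a draw $(\phi,X)$ with $|X|\le N^{1/8}$, put $\xi=TX$ and
$$
W=e^{-i\xi\Lambda}\chi e^{-i\xi\Lambda},\qquad R=\tfrac12\big(e^{i\phi}W+e^{-i\phi}W^*\big).
$$
For the other draws put $R=0$. In the first case, $R$ has the matrix $\operatorname{Re}\big(e^{i\phi}e^{-i\xi(\lambda_j+\lambda_k)}\big)c_{jk}$. In both cases $R$ is real and symmetric, and $\|R\|\le1$.

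In (2.3) we have $(1-w)/x=\int_0^he^{-sx}ds$. If $p_\zeta(w)$ were exactly $w^\zeta$, the operator $G_\Theta$ would therefore be
$$
\widetilde R=\frac1h\int_0^he^{-a_s\Lambda}Re^{-a_s\Lambda}\,ds,\qquad a_s=s+h(1+\sqrt N)\le\frac{3T}{\sqrt N}.
$$
Lemma A.1 and Proposition 2.1 give
$$
\|G_\Theta-\widetilde R\|\le CQe^{-cN^{1/4}}\le C/N.\tag{4.6}
$$
Thus $\|G_\Theta\|\le\sqrt2$ for large $N$. A pair of steps multiplies the residual by
$$
(I+G_\Theta)(I-G_\Theta)=I-G_\Theta^2 ,
$$
which has norm at most $1$. This proves monotonicity.

The intermediate residuals have norm at most $3\|r^0\|$, and $|\theta_n|\le6^N/h$ by Lemma A.1. Summing the increments in (2.2) gives the bound on $v^{2k}$.

*Step 2: contraction on average.* Averaging over $\phi$ removes the cross term in $\|Ru\|^2$:
$$
\mathbb E_\phi\|Ru\|^2=\tfrac14\big(\|Wu\|^2+\|W^*u\|^2\big)=\tfrac14\big(\|\chi e^{-i\xi\Lambda}u\|^2+\|\chi e^{i\xi\Lambda}u\|^2\big).
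$$
The density of $\xi$ is $T/(\pi(T^2+\xi^2))$. Once $TN^{1/8}\ge S$, assumption (O) gives
$$
\mathbb E\|Ru\|^2\ge\gamma\|u\|^2,\qquad\gamma=\frac{\gamma_0T}{2\pi(T^2+S^2)}\in\big(0,\tfrac12\big].
$$
Since $0\le R^2\le I$, we also have $\|(I-R^2)u\|^2\le\|u\|^2-\|Ru\|^2$. Let $R_1,R_2,\dots$ correspond to the successive draws, and put $\Pi_k=(I-R_k^2)\cdots(I-R_1^2)$. By independence,
$$
\mathbb E\|\Pi_ku\|^2\le(1-\gamma)^k\|u\|^2 .
$$

*Step 3: all targets at once.* Summing this estimate over $u=\varphi_1,\dots,\varphi_n$ bounds the Hilbert–Schmidt norm of $\Pi_kP_n$. Together with $\|\Pi_k\|\le1$, it yields
$$
\mathbb E\|\Pi_k\Lambda^{-1/2}\|\le\lambda_1^{-1/2}\sqrt n\,(1-\gamma)^{k/2}+\lambda_{n+1}^{-1/2}.
$$
The choice $n=\lceil(1-\gamma)^{-k/2}\rceil$ gives
$$
\mathbb E\|\Pi_k\Lambda^{-1/2}\|\le Ce^{-ck}.\tag{4.7}
$$

*Step 4: finitely many windows.* Let $V=D(\Lambda^{1/8})$, with norm $\|u\|_V=\|\Lambda^{1/8}u\|$. On a Lipschitz domain $V=H^{1/4}(\Omega)$, and multiplication by the indicator of a Lipschitz set is bounded on this space; see [14, §1.4]. Let $K\ge1$ bound $\chi$ on $V$. The group $e^{i\xi\Lambda}$ is unitary on the complexification of $V$, so $K$ also bounds $R$ on $V$.

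Since $\|(I-e^{-a\Lambda})u\|\le a^{1/8}\|u\|_V$, estimate (4.6) gives
$$
\|(G_\Theta-R)u\|\le CN^{-1/16}\|u\|_V .
$$
The same bound holds for $G_\Theta^2-R^2=G_\Theta(G_\Theta-R)+(G_\Theta-R)R$. Writing $G_j$ for the operator of the $j$th draw, we have
$$
r^{2k}-\Pi_kr^0=\sum_{j=1}^k(I-G_k^2)\cdots(I-G_{j+1}^2)\,(R_j^2-G_j^2)\,\Pi_{j-1}r^0 .
$$
The factors on the left are contractions, and $\Pi_{j-1}$ has norm at most $(1+K^2)^{j-1}$ on $V$. Hence
$$
\|r^{2k}-\Pi_kr^0\|\le CN^{-1/16}(1+K^2)^k\|\nabla r^0\| .
$$

Let $k_*=\lfloor\log N/(32\log(1+K^2))\rfloor$. For $k\le k_*$, the last bound is at most $CN^{-1/32}\|\nabla r^0\|$, and (4.5) follows from (4.7). For $k>k_*$, use monotonicity and the fact that $e^{-ck_*}$ is bounded by a constant times a negative power of $N$. ∎

**Remark 4.3.** The supremum in (4.5) is inside the expectation. With high probability, a single realization of the step-lengths therefore serves all targets.

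**Remark 4.4.** Condition (O) is exactly what this algorithm needs for a uniform rate on $L^2$ in the limit $N\to\infty$. For fixed draws, $r^{2k}\to\Pi_kr^0$, with no truncation of $X$. Step 2 gives sufficiency. Conversely, $\|u-\Pi_ku\|\le\sum_{j\le k}\|R_ju\|$. If (O) fails for every $S$, there are unit vectors with $\mathbb E\|Ru\|^2$ arbitrarily small, so no fixed $k$ gives a uniform contraction.

## 5. Test problems

This section verifies the assumptions analytically. No computations are reported.

### 5.1. First test problem: general domains

In any $\Omega$, all $c_{jk}$ are nonzero for almost every ball $\Omega_c=B(x,\rho)\Subset\Omega$. Indeed, $c_{jk}$ is real analytic on the connected set of admissible pairs $(x,\rho)$. It is nonzero for small balls around a point where $\varphi_j\varphi_k\ne0$, so its zero set has measure zero. For almost every ball, one iteration thus suffices in the limit, for all targets, exactly when the spectrum is simple.

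For $d\ge2$, the Dirichlet eigenvalues of a generic smooth domain diffeomorphic to a ball are linearly independent over $\mathbb Q$ [22]. By analyticity, $c_{jj}>0$ for every $\Omega_c$. Theorem 4.4(c) then applies to *every* distributed control region.

### 5.2. Second test problem: almost every box

Let $\Omega=\prod(0,\ell_i)$ and $\Omega_c=\prod(x_i\ell_i,y_i\ell_i)$. We check that (D) holds for almost all parameters.

The difference of the eigenvalues of two distinct modes is $\pi^2\sum k_i\ell_i^{-2}$, with $k\in\mathbb Z^d\setminus\{0\}$. By the Borel–Cantelli lemma, for almost every $(\ell_i)$ its modulus is at least $c|k|^{-d}$. This gives a polynomial lower bound on the gaps.

Each $c_{jk}$ is a product of factors
$$
m_{ab}(y)=2\int_x^y\sin(a\pi z)\sin(b\pi z)\,dz .
$$
Put $q=a+b$. Outside a set of measure $O(q^{-3})$ we have $|m_{ab}'|\ge q^{-6}$, and the remaining set consists of $O(q)$ intervals. So $\{y:|m_{ab}(y)|<q^{-10}\}$ has measure $O(q^{-3})$, which is summable over $(a,b)$. Each $m_{ab}$ has finitely many zeros. Hence, for almost every $y$, $|m_{ab}(y)|\ge c(a+b)^{-10}$ for all $a,b$.

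For Dirichlet control on a sub-box of the face $x_d=0$, the last factor is replaced by $2\pi^2ab/\ell_d^3$. Theorem 4.4(b) therefore applies to both types of control.

### 5.3. Third test problem: the square

The distributed experiments of [24] use $\Omega=(0,1)^2$ and $\Omega_c=(0,1/3)^2$. The modes $(1,2)$ and $(2,1)$ share an eigenvalue, and for this pair
$$
c_{jk}=\frac3{4\pi^2},\qquad c_{jj}=\Big(\frac13-\frac{\sqrt3}{4\pi}\Big)\Big(\frac13+\frac{\sqrt3}{8\pi}\Big).
$$
By (4.4), one iteration can leave more than two thirds of the residual, whatever the number of windows.

On the other hand, (O) holds for every nonempty open subset of a box, in any dimension [15, 16]. So Theorem 4.6 applies. The target $\min(x_1,x_2,1-x_1,1-x_2)$, used in [24] as a severely ill-posed test, belongs to $H^1_0$. It is reached with expected error $\varepsilon$ by $O(\log(1/\varepsilon))$ heat solves, using $\varepsilon^{-C}$ windows.

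Condition (O) also holds on smooth domains under the geometric control condition, because wave observability [2] implies Schrödinger observability [27, §6.7]. It holds on the disc when $\Omega_c$ contains the intersection of the disc with a neighbourhood of a boundary point [1].

## 6. Conclusion

With enough time windows, scalar step-lengths can remove the effect of exponential ill-conditioning on the iteration count. On generic domains, Riahi's line-search reaches any prescribed accuracy in one iteration. For Lipschitz regions that observe the Schrödinger equation, step-lengths chosen without knowledge of the geometry converge linearly down to an error $N^{-c}$.

These results assume exact heat solves. The controls obtained for $\alpha=0$ need not have minimal norm, and the large step-lengths would call for high precision in practice. We have not determined the best exponents of $N$, nor whether Algorithm 1 itself converges linearly on the square as $N\to\infty$.

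## Appendix A. Polynomial approximation of complex powers

For integer powers, approximation by a truncated Chebyshev series is due to Newman and Rivlin [21]. We need a complex version.

**Lemma A.1.** *Let $N\ge4$, $\operatorname{Re}\zeta=\sqrt N$ and $|\operatorname{Im}\zeta|\le N^{9/8}$. With absolute constants,*
$$
\max_{0\le w\le1}|w^\zeta-p_\zeta(w)|\le Ce^{-cN^{1/4}}.
$$
*The moduli of the monomial coefficients of $p_\zeta$ sum to at most $6^N$.*

*Proof.* The function $f(\vartheta)=\cos^{2\zeta}(\vartheta/2)$ on $[-\pi,\pi]$ has a $C^1$ periodic extension. Its Fourier coefficients are $q_{|m|}$, and $|q_m|\le1$. It satisfies $(1+e^{i\vartheta})f'=i\zeta(e^{i\vartheta}-1)f$. Comparing coefficients gives
$$
(\zeta+m+1)\,q_{m+1}=(\zeta-m)\,q_m .
$$

Put $\rho=3N^{9/8}\ge|\zeta+1|$. Then
$$
\Big|\frac{\zeta-m}{\zeta+m+1}\Big|^2=1-\frac{(2\sqrt N+1)(2m+1)}{|\zeta+m+1|^2}\le\exp\Big(-\sqrt N\,\frac{2m+1}{\rho^2+m^2}\Big)\le\Big(\frac{\rho^2+m^2}{\rho^2+(m+1)^2}\Big)^{\sqrt N}.
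$$
The product telescopes, so $|q_m|\le(1+m^2/\rho^2)^{-\sqrt N/2}$. With $w=\cos^2(\vartheta/2)$, the error is at most
$$
2\sum_{m\ge N-1}|q_m|\le2\Big(1+\frac{N^{-1/4}}{36}\Big)^{1-\sqrt N/2}\sum_{m\ge1}\frac1{1+m^2/\rho^2}\le Ce^{-cN^{1/4}}.
$$

Finally, the coefficients of $T_m(2w-1)$ alternate in sign, so their moduli sum to $T_m(3)\le6^m$. Summing in (3.1) gives the last claim. ∎
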